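\documentclass[12pt, a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\menu}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\cav}{\mathrm{Cav}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\supp}{\mathrm{supp}\,}

\begin{document}

\title[Repeated games with smoothly distributed payoffs]{Repeated games of incomplete information with smoothly distributed payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the theorem of R.~Aumann and M.~Maschler, the value of an $N$-stage zero-sum game with one informed player differs from its limit by $O(N^{-1/2})$. With finitely many states this order is attained, as are several smaller ones.

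We keep the action sets finite and take the space of all payoff matrices as the set of states. If the prior has a positive $C^1$ density satisfying a moment condition (a Gaussian density, for example), only two behaviors remain: the error term is identically zero, or its exact order is $\ln N/N$. An explicit one-stage criterion separates the two cases. In particular, every finite game with a nonzero error term acquires the rate $\ln N/N$ when small Gaussian noise, known to the informed player, is added to its payoffs.

For priors with bounded support we also estimate the error term by the modulus of continuity of the prior under shifts of columns. H\"older exponent $\beta\in(0,1)$ gives the rate $N^{-(1+\beta)/2}$, which cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

In the model of R.~Aumann and M.~Maschler (see the books \cite{AM} and \cite{MSZ}) two players play the same zero-sum matrix game $N$ times. The matrix is drawn once from a prior distribution $\rho$ and is shown only to Player~1. Actions are observed, and payoffs are not. The value of this game $\Gamma_N(\rho)$ tends to $\cav[u](\rho)$, the concavification of the value of the non-revealing game. The \emph{error term}
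$$\err[\Gamma_N(\rho)]=\val[\Gamma_N(\rho)]-\cav[u](\rho)$$
measures what Player~1 earns by letting his information leak out during the play instead of announcing a part of it in advance.

For finitely many states and actions the error term is $O(1/\sqrt N)$. In \cite{Zamir}, S.~Zamir showed that each of the orders $1/\sqrt N$, $\ln N/N$, and $1/N$ occurs. The first has received most of the attention. J.-F.~Mertens and S.~Zamir \cite{MZ} connected it with the normal distribution, and B.~De~Meyer \cite{DM96, DM10} connected it with the central limit theorem and with Brownian fluctuations of prices.

Large sets of states were studied by A.~Neyman \cite{Neyman} and F.~Sandomirskiy \cite{S14}. The latter found the slowest exponent of convergence for every countably supported prior, and he asked how regularity affects the error term when the set of states is uncountable. His slowly converging games have infinitely many actions. For finite action sets and bounded payoffs the estimate $O(1/\sqrt N)$ holds for all priors (see \cite[Remark~3.1]{S14}, where it is attributed to A.~Neyman).

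This paper takes up the question of regularity for finite action sets. The state can then be identified with the payoff matrix $A$, so regularity becomes a property of $\rho$. We show that a smooth prior speeds up the convergence and makes its order independent of the game. Suppose $\rho$ has a positive $C^1$ density satisfying the moment condition (\ref{eq_smooth}). Our main result is that
$$\mbox{either}\quad \err[\Gamma_N(\rho)]=0\ \mbox{ for all } N,\qquad\mbox{or}\quad \err[\Gamma_N(\rho)]\asymp\frac{\ln N}{N}.$$
The first case occurs exactly when, in the one-stage game, Player~2 would gain nothing by seeing the action of Player~1 before choosing his own. Thus the $1/\sqrt N$-behavior does not survive small Gaussian disturbances of payoffs, introduced in the spirit of J.~Harsanyi \cite{Harsanyi}. Neither does the $1/N$-behavior. We also determine the slowest rates for H\"older classes of priors with bounded support.

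The closest earlier results on fast convergence are the sufficient conditions of S.~Zamir \cite{Zamir} and F.~Sandomirskiy \cite{S18} and, in approachability theory, those of S.~Mannor and V.~Perchet \cite{MP} and of N.~Shimkin \cite{Shimkin}. They require a special structure of the non-revealing game or of the target set, such as a piecewise-constant optimal strategy or a smooth boundary. Here the assumptions concern only the prior.

\section{Games with a random payoff matrix: main definitions}\label{sect_def}

Throughout the paper the action sets $I$ and $J$ are finite, the set of states is $K=\R^{I\times J}$, and $\|M\|=\max_{i,j}|M_{ij}|$. A \emph{prior} is the distribution $\rho$ of a random matrix $A$ with $\E\|A\|<\infty$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean product and norm, $|y|$ for the $\ell_1$-norm of a vector, and $\max(a)$ for the largest coordinate of $a$. The matrix $(a_ib_j)$ is denoted by $a\otimes b$, and the vector of ones by $\one$. The matrix $E_j$ has ones in column $j$ and zeros elsewhere. The letter $C$ stands for positive constants that depend only on $\#I$ and $\#J$ and may change from line to line.

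In $\Gamma_N(\rho)$ Player~1 observes $A$. At stages $n=1,\dots,N$ the players simultaneously choose $i_n\in I$ and $j_n\in J$, knowing all earlier actions. Behavioral strategies $\sigma$ and $\tau$ give Player~1, the maximizer, the payoff $g_N(\sigma,\tau)=\frac1N\E\sum_{n}A_{i_nj_n}$. Player~2 has finitely many pure strategies. Hence the minimax theorem and Kuhn's theorem give
\begin{equation}\label{eq_value}
\val[\Gamma_N(\rho)]=\sup_\sigma\min_\tau g_N(\sigma,\tau)=\min_\tau\E\,\ell_\tau(A),
\end{equation}
where $\ell_\tau(M)$ is the best payoff against $\tau$ when the matrix is $M$. The function $\ell_\tau$ is $1$-Lipschitz and positively homogeneous, and it does not depend on $\rho$.

Let $u(M)$ be the value of the matrix game $M$. We set
$$\cav[u](\rho)=\sup_\zeta\E\,u\big(\E(A\mid\zeta)\big),$$
where $\zeta$ ranges over finite-valued random variables jointly distributed with $A$. We also use the quantities
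$$\val[\Gamma_1(\rho)]=\min_{y\in\Delta(J)}\E\max_{i}(Ay)_i,\qquad
w(\rho)=\min_{(y^i)\in\Delta(J)^I}\E\max_i(Ay^i)_i.$$
The second is the value of the one-stage game in which Player~2 sees the row before he picks a column. We have
\begin{equation}\label{eq_chain}
w(\rho)\le\cav[u](\rho)\le\val[\Gamma_N(\rho)]\le\val[\Gamma_1(\rho)].
\end{equation}
The first inequality follows from Lemma~\ref{lm_menu} below. For the second, Player~1 draws $\zeta$ and always plays optimally in $\E(A\mid\zeta)$. For the third, Player~2 repeats one mixed action. Each of the four quantities changes by at most $\E\|A-A'\|$ when $A$ is replaced by $A'$.

We call $\rho$ \emph{trivial} if $w(\rho)=\val[\Gamma_1(\rho)]$. By (\ref{eq_chain}), a trivial prior has zero error term for every $N$.

\subsection{Menus and their role}

A \emph{menu} is a compact convex set $\menu\subset\Delta(I\times J)$ such that for every $x\in\Delta(I)$ there is $y\in\Delta(J)$ with $x\otimes y\in\menu$. This is D.~Blackwell's condition for approachability \cite{Blackwell}. The name and the idea of optimizing a menu against a prior come from E.~Arunachaleswaran, N.~Collina, and J.~Schneider \cite{ACS}. Put $\phi_\menu(M)=\max_{\pi\in\menu}\langle\pi,M\rangle$. Taking $x$ optimal in $M$ shows that $\phi_\menu\ge u$.

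The next lemma is a form of the duality for Bayesian persuasion (see P.~Dworczak and A.~Kolotilin \cite{DK}). We prove it for completeness.

\begin{lemma}\label{lm_menu}
For every prior, $\cav[u](\rho)=\min_\menu\E\,\phi_\menu(A)$, and the minimum over menus is attained.
\end{lemma}
\begin{proof}
Since $\phi_\menu\ge u$, Jensen's inequality gives $\cav[u](\rho)\le\E\phi_\menu(A)$ for every menu.

Let $\rho$ give positive weights $p_k$ to finitely many matrices $A^k$. A supporting hyperplane of $\cav[u]$ at $p$ provides numbers $c_k$ such that $\sum p_kc_k=\cav[u](\rho)$ and $\sum q_kc_k\ge u(\sum q_kA^k)$ for all probability vectors $q$. For any $x$ we then have $\max_q\min_y\sum q_k(xA^ky-c_k)\le0$. By the minimax theorem, some $y$ satisfies $xA^ky\le c_k$ for all $k$. Hence $\{\pi\in\Delta(I\times J)\mid\langle\pi,A^k\rangle\le c_k\ \forall k\}$ is the required menu.

In general, approximate $A$ in $L^1$ by finite-valued matrices and choose a subsequence of their optimal menus that converges in the Hausdorff metric. The limit is a menu, and the equality passes to the limit.
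\end{proof}

Given $\rho$, we fix an optimal menu $\menu$ and write
$$\phi=\phi_\menu,\qquad \psi_\pi(M)=\phi(M)-\langle\pi,M\rangle\quad(\pi\in\menu).$$
Each $\psi_\pi$ is convex and non-negative. Let $\pi^J$ denote the marginal of $\pi$ on $J$.

\begin{lemma}\label{lm_reply}
For every matrix $M$ there is $\pi(M)\in\menu$ such that
$$\max\big(M\,\pi(M)^J\big)\le\langle\pi(M),M\rangle.$$
\end{lemma}
\begin{proof}
The function $xM\pi^J-\langle\pi,M\rangle$ is affine in each of $x\in\Delta(I)$ and $\pi\in\menu$. For every $x$ it vanishes at some $\pi=x\otimes y\in\menu$. Apply the minimax theorem.
\end{proof}

\section{The results}\label{sect_results}

\subsection{Smooth priors}

We call $\rho$ \emph{smooth} if it has an everywhere positive $C^1$ density $f$ on $K$ such that
\begin{equation}\label{eq_smooth}
\int_K\big(\|M\|\,f(M)+\|M\|^2\,\|\nabla f(M)\|\big)\,dM<\infty.
\end{equation}
Non-degenerate Gaussian distributions are smooth, and so are their convolutions with distributions of bounded support.

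\begin{theorem}\label{th_main}
Suppose $\rho$ is smooth. If $\rho$ is trivial, then $\err[\Gamma_N(\rho)]=0$ for all $N$. Otherwise there are positive constants $c_1$ and $c_2$, depending on $\rho$, such that
$$c_1\frac{\ln N}{N}\le\err[\Gamma_N(\rho)]\le c_2\frac{\ln N}{N}\qquad\mbox{for all } N\ge2.$$
\end{theorem}

The inequality $w(\rho)<\val[\Gamma_1(\rho)]$ is preserved under small $L^1$-perturbations of $A$. This gives the following corollary.

\begin{corollary}\label{cor_noise}
Let $A$ have a non-trivial distribution with bounded support, and let $G$ be an independent matrix of i.i.d.\ standard normal variables. For every sufficiently small $\delta>0$ the game with payoff matrix $A+\delta G$ has error term of exact order $\ln N/N$.
\end{corollary}

The corollary covers every game with finitely many states whose error term is not identically zero. It also covers a constant matrix $A$ in which Player~1 has no optimal pure action.

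Both cases of Theorem~\ref{th_main} occur among Gaussian priors, because i.i.d.\ entries give a trivial prior. Indeed, if Player~1 picks the row with the largest sum, then by symmetry Player~2 can do no better than to mix uniformly, even after seeing this row.

\subsection{Priors with less regularity}

Each of the two estimates in Theorem~\ref{th_main} holds under weaker assumptions. The upper one uses only regularity under shifts of columns. Set
$$\theta_\rho(r)=\max_{j\in J}\ \sup_{|t|\le r}\big\|\mathrm{Law}(A+tE_j)-\rho\big\|_{\mathrm{TV}}.$$
This function is non-decreasing and at most $2$. It satisfies $\theta_\rho(kr)\le k\theta_\rho(r)$ for positive integers $k$.

\begin{theorem}\label{th_upper}
Suppose $\|A\|\le1$ almost surely. Then for all $N$
$$\err[\Gamma_N(\rho)]\le\frac CN\left(1+\sum_{n=1}^N\frac{\theta_\rho(1/\sqrt n)}{\sqrt n}\right),$$
where $C$ depends only on $\#I$ and $\#J$.
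\end{theorem}

The inequality $\theta_\rho\le2$ returns the classical order $1/\sqrt N$. If $\theta_\rho(r)=O(r)$, we get $O(\ln N/N)$. For this it is enough to take any bounded game and add an independent, uniformly distributed shock to each column. Between these extremes the estimate is also sharp.

\begin{theorem}\label{th_holder}
Let $\beta\in(0,1)$. If $\rho$ has bounded support and $\theta_\rho(r)=O(r^\beta)$, then $\err[\Gamma_N(\rho)]=O(N^{-\frac{1+\beta}{2}})$. For $\#I=\#J=2$ there is such a prior whose error term has exactly this order.
\end{theorem}

The lower estimate does not need differentiability of the density.

\begin{theorem}\label{th_ac}
Suppose the prior $\rho$ has a density on $K$. Then $\err[\Gamma_N(\rho)]=o(1/\sqrt N)$. Assume in addition one of the following:
\begin{enumerate}
\item $w(\rho)<\cav[u](\rho)$;
\item $\rho$ is non-trivial, and its density is positive almost everywhere.
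\end{enumerate}
Then $\err[\Gamma_N(\rho)]\ge c\ln N/N$ for some $c>0$ and all $N$.
\end{theorem}

Theorem~\ref{th_upper} is proved in Section~\ref{sect_upper}, Theorems~\ref{th_ac} and~\ref{th_main} in Section~\ref{sect_lower}, and Theorem~\ref{th_holder} in Section~\ref{sect_holder}.

\begin{remark}
Positivity of the density cannot be omitted from Theorem~\ref{th_main}. Choose one of the matrices
$$A^1=\begin{pmatrix}1&0\\-2&-2\end{pmatrix},\qquad A^2=\begin{pmatrix}-2&-2\\0&1\end{pmatrix}$$
by a fair coin, and add independent centered noise of norm at most $0.1$ with a $C^\infty$ density. By always playing row $k$ when $A^k$ is chosen, Player~1 collects at least $1/2$ in total.

Let Player~2 answer row~1 by column~2, and row~2 by column~1, at the next stage. Measure payoffs from the perturbed zero entry, which has mean zero. Row $k$ then brings $0$ after row $k$ and at most $1.2$ otherwise, while the other row brings at most $-1.8$. So $0.5\le N\val[\Gamma_N(\rho)]\le1.2$ and $\cav[u](\rho)=0$. The error term is of order $1/N$.
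\end{remark}

\section{The error term: upper bounds}\label{sect_upper}

In this section $\|A\|\le1$, and $\theta=\theta_\rho$. Player~1 profits from each move of his opponent's beliefs. He also loses whenever the beliefs differ from those of an optimal splitting. We show that the losses cover the profit up to a remainder controlled by $\theta$.

\subsection{The reply of Player~2}

Fix a strategy $\sigma$. Let $\F_n$ be generated by the actions of the first $n$ stages, and put $M_n=\E(A\mid\F_n)$. By Bayes' formula $M_n$ is a function of the history that is determined by $\sigma$ alone. Hence we can define a strategy $\tau$ as follows: at stage $n+1$ Player~2 plays
$$y_n=\pi_n^J,\qquad\mbox{where } \pi_n=\pi(M_n) \mbox{ is given by Lemma~\ref{lm_reply}.}$$
The expected payoff at this stage is $\E(M_{n+1}y_n)_{i_{n+1}}\le\E\max(M_{n+1}y_n)$. For $0\le n<N$ put
\begin{align*}
\gamma_n&=\E\big(\max(M_{n+1}y_n)\mid\F_n\big)-\max(M_ny_n),\\
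D_n&=\phi(M_n)-\max(M_ny_n),\\
d_n&=\E\phi(A)-\E\max(M_ny_n).
\end{align*}
Thus $\gamma_n$ is the profit and $d_n$ is the expected loss. Both are at most $2$. Lemma~\ref{lm_reply} and Jensen's inequality give
\begin{equation}\label{eq_loss}
0\le\psi_{\pi_n}(M_n)\le D_n,\qquad
\max\big\{\E D_n,\ \E\psi_{\pi_n}(A),\ \E\phi(A)-\E\phi(M_n)\big\}\le d_n.
\end{equation}
Since $\E\phi(A)=\cav[u](\rho)$, we have
\begin{equation}\label{eq_balance}
N\big(g_N(\sigma,\tau)-\cav[u](\rho)\big)\le\sum_{n=0}^{N-1}(\E\gamma_n-d_n).
\end{equation}

\subsection{A maximal inequality}

The next lemma says that $y_n$ moves little unless Player~1 suffers a loss. It is the only place where regularity of $\rho$ enters. The stopping time in its proof is borrowed from E.~Lenglart's domination inequality \cite{Lenglart}.

\begin{lemma}\label{lm_maximal}
For $0\le s<N$ and $r>0$,
$$\E\max_{s\le n<N}\left(|y_n-y_s|-\frac{D_n}{r}\right)_+\le C\left(\frac{d_s}{r}+\theta(r)\right).$$
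\end{lemma}
\begin{proof}
Extend the martingale by $M_{N+1}=A$. Put $R=5r\,\#J$ and
\begin{align*}
B_n&=\sum_{m=s}^{n-1}\E\big(\phi(M_{m+1})-\phi(M_m)\mid\F_m\big),\\
Q&=\sum_{j\in J}\big(\psi_{\pi_s}(A+RE_j)+\psi_{\pi_s}(A-RE_j)\big).
\end{align*}
The process $B$ is predictable and non-decreasing, and $\E B_{N+1}\le d_s$ by (\ref{eq_loss}). The function $\chi_j(M)=\phi(M+RE_j)-\phi(M)$ takes values in $[0,R]$. Therefore
$$\E Q=2\,\#J\cdot\E\psi_{\pi_s}(A)+\sum_j\E\big(\chi_j(A)-\chi_j(A-RE_j)\big)\le C\big(d_s+r\theta(r)\big).$$
Let $h$ be the maximum in the statement. It suffices to show that
\begin{equation}\label{eq_tails}
\P(h>t)\le2\,\P(B_{N+1}+Q>rt)\qquad\mbox{for all } t>0,
\end{equation}
and then to integrate over $t$.

Condition on a history of length $n\ge s$ at which $|y_n-y_s|-D_n/r$ exceeds $t$ for the first time. Write $z=|y_n-y_s|$. Then $z>t$ and $\psi_{\pi_n}(M_n)\le D_n\le rz$. The process $\psi_{\pi_n}(M_m)-B_m$, $m\ge n$, is a martingale.

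Let $\nu$ be the first $m\in[n,N]$ with $B_{m+1}>rz$, and let $\nu=N+1$ if there is none. This is a stopping time, and $B_\nu-B_n\le rz$. So the conditional expectation of $\psi_{\pi_n}(M_\nu)$ is at most $2rz$. With conditional probability at least $1/2$ we have $\psi_{\pi_n}(M_\nu)\le4rz$.

Consider this event. If $\nu\le N$, then $B_{N+1}>rz$. If $\nu=N+1$, choose $j$ and a sign such that $\pm(y_n-y_s)_j\ge z/\#J$. Then
$$Q\ge\psi_{\pi_s}(A\pm RE_j)\ge\langle\pi_n-\pi_s,\,A\pm RE_j\rangle\ge-\psi_{\pi_n}(A)+5rz\ge rz.$$
In both cases $B_{N+1}+Q>rt$. Summing over the histories gives (\ref{eq_tails}).
\end{proof}

\subsection{The profit when $y_n$ moves little}

We bound the profit by the increments of a convex potential. It is built from the function familiar from exponential weighting \cite{CL}:
$$\Lambda_H(a)=H\ln\sum_{i\in I}e^{a_i/H},\qquad a\in\R^I,\ H>0.$$
This function is convex in $a$ and non-decreasing in $H$, and $0\le\Lambda_H(a)-\max(a)\le H\ln\#I$. Its gradient is the probability vector $p(a)$ proportional to $(e^{a_i/H})_i$. Set
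$$b_H(a,v)=\Lambda_H(a+v)-\Lambda_H(a)-\langle p(a),v\rangle.$$

\begin{lemma}\label{lm_softmax}
Let $a,z,v\in\R^I$ satisfy $|z_i-a_i|\le2H$ for all $i$, and let $z_k=\max(z)$. Then for all $\eta\in(0,1]$
$$\max(z+v)-z_k-v_k\le2\eta H+\frac C\eta\,b_H(a,v).$$
\end{lemma}
\begin{proof}
The second derivative of $\Lambda_H$ at $a$ in direction $v$ equals $H^{-1}\min_c\sum_ip_i(a)(v_i-c)^2$. Since $p_i(z+tv)\le e^4p_i(a+tv)$ for all $t$, Taylor's formula gives $b_H(z,v)\le e^4b_H(a,v)$.

Denote the left-hand side of the claim by $q$. We may assume $q>0$, so that $\max(z+v)$ is attained at some $k'\ne k$. The number $b_H(z,v)/H$ is the relative entropy of $p(z)$ with respect to $p(z+v)$. Conditioned on $\{k,k'\}$, the first distribution gives $k$ probability at least $1/2$, and the second gives it probability $\alpha=(1+e^{q/H})^{-1}<1/2$. Also $p_k(z)\ge1/\#I$. The chain rule for relative entropy yields
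$$\frac{b_H(z,v)}{H}\ge\frac1{\#I}\cdot\frac12\ln\frac{1}{4\alpha(1-\alpha)}=\frac1{\#I}\ln\cosh\frac{q}{2H}.$$
The function $\ln\cosh$ is convex and vanishes at $0$, and $\ln\cosh\eta\ge\eta^2/3$. Hence $t\le\eta+\frac3\eta\ln\cosh t$ for all $t\ge0$. It remains to take $t=q/(2H)$.
\end{proof}

\begin{lemma}\label{lm_profit}
Let $s<m<N$, and let $(H_n)_{s\le n\le m}$ be positive, adapted, and non-decreasing. There are random variables $\delta_n\ge0$, $s\le n<m$, such that for all $\eta\in(0,1]$
$$\gamma_n\le3\eta H_n+\frac{\delta_n}{\eta}\qquad\mbox{on the event }\{|y_n-y_s|\le2H_n\},$$
and
$$\sum_{n=s}^{m-1}\E\delta_n\le C\big(\E H_m+d_s+\E|y_m-y_s|\big).$$
\end{lemma}
\begin{proof}
Write $Z=M_{n+1}-M_n$, $a=M_ny_s$, $z=M_ny_n$, and $v=Zy_s$. Then
$$M_{n+1}y_n=z+v+Z(y_n-y_s).$$
On the given event, $|z_i-a_i|\le2H_n$, and the coordinates of $Z(y_n-y_s)$ are at most $2H_n\|Z\|\le\eta H_n+H_n\|Z\|_2^2/\eta$. Apply Lemma~\ref{lm_softmax} and use $\E(Z\mid\F_n)=0$. We obtain the first claim with
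$$\delta_n=C\,\E\big(\Phi_{H_n}(M_{n+1})-\Phi_{H_n}(M_n)\mid\F_n\big),\qquad \Phi_H(M)=\Lambda_H(My_s)+H\|M\|_2^2.$$
Here $\delta_n\ge0$ by convexity. Since $\Phi_H$ is non-decreasing in $H$, the sum of the expected increments is at most
$$\E\Phi_{H_m}(M_m)-\E\Phi_{H_s}(M_s)\le C\,\E H_m+\E\max(M_my_s)-\E\max(M_sy_s).$$
Finally, $\E\max(M_my_s)\le\E\max(M_my_m)+\E|y_m-y_s|\le\E\phi(A)+\E|y_m-y_s|$. This gives the second claim.
\end{proof}

\subsection{Summation over scales}

We use Lemma~\ref{lm_profit} on nested time intervals, one for each value $\eta=2^{-l}$. Each stage is assigned to the finest scale at which the lemma applies to it.

\begin{proof}[Proof of Theorem~\ref{th_upper}]
We may assume $N\ge4$. Let $L$ be the largest integer with $4^{L+1}\le N$, and put
$$\mathcal D=\sum_{n=0}^{N-1}d_n,\qquad\Theta=1+\sum_{l=0}^L2^l\theta(2^{-l}).$$
For $l=0,\dots,L$, let $s_l$ and $m_l$ minimize $d_n$ over $[4^l,\,2\cdot4^l)$ and over $[N-2\cdot4^l,\,N-4^l)$, respectively. All these ranges are disjoint, so
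\begin{equation}\label{eq_endpoints}
\sum_{l=0}^L4^l(d_{s_l}+d_{m_l})\le\mathcal D.
\end{equation}
The intervals $W_l=[s_l,m_l)$ decrease with $l$, and only three indices $n\in[0,N)$ lie outside $W_0$. For $n\in W_0$ let $l(n)$ be the largest $l$ with $n\in W_l$. There are at most $16\cdot4^l$ indices with $l(n)=l$.

Let $1/\varepsilon$ be a positive integer, to be chosen later. The constants $C$ do not depend on it. Put $H^0_n=2$. For $1\le l\le L$ and $s_l\le n<N$ define
$$H^l_n=\max\Big\{\tfrac14H_n^{l-1},\ \max_{s_l\le k\le n}\big(|y_k-y_{s_l}|-\varepsilon2^lD_k\big)\Big\}.$$
These processes are positive, adapted, and non-decreasing. For every $l\ge0$ and $n\ge s_l$,
\begin{equation}\label{eq_H}
|y_n-y_{s_l}|\le H^l_n+\varepsilon2^lD_n.
\end{equation}
Let $h_l=\E H^l_{N-1}$. Lemma~\ref{lm_maximal} with $r=2^{-l}/\varepsilon$ gives, for $l\ge1$,
$$h_l\le\tfrac14h_{l-1}+C\big(\varepsilon2^ld_{s_l}+\varepsilon^{-1}\theta(2^{-l})\big).$$
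Multiply by $2^l$, sum over $l$, and move the terms with $h_{l-1}$ to the left. By (\ref{eq_endpoints}) we get
\begin{equation}\label{eq_sum_h}
\sum_{l=0}^L2^lh_l\le C\big(\varepsilon\mathcal D+\varepsilon^{-1}\Theta\big).
\end{equation}

For $n\in W_0$ let $\lambda$ be the largest $l\le l(n)$ such that $|y_n-y_{s_l}|\le2H^l_n$. This random index exists, because $l=0$ qualifies. If $\lambda<l(n)$, then (\ref{eq_H}) at level $\lambda+1$ gives $H_n^{\lambda+1}\le\varepsilon2^{\lambda+1}D_n$. In this case $2^{-\lambda}H^\lambda_n\le8\varepsilon D_n$.

Let $\delta_n^l$ be the variables that Lemma~\ref{lm_profit} provides for $s_l$, $m_l$, and $H^l$. Taking $l=\lambda$ and $\eta=2^{-\lambda}$, we obtain in all cases
$$\gamma_n\le24\varepsilon D_n+3\cdot2^{-l(n)}H_n^{l(n)}+\sum_{l\le l(n)}2^l\delta_n^l.$$
Take expectations and sum over $n$. By (\ref{eq_H}) and (\ref{eq_loss}), $\E|y_{m_l}-y_{s_l}|\le h_l+\varepsilon2^ld_{m_l}$. Hence
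$$\sum_{n=0}^{N-1}\E\gamma_n\le6+24\varepsilon\mathcal D+C\sum_{l=0}^L\big(2^lh_l+2^ld_{s_l}+\varepsilon4^ld_{m_l}\big).$$
If $2^l\ge1/\varepsilon$, then $2^ld_{s_l}\le\varepsilon4^ld_{s_l}$. The remaining terms $2^ld_{s_l}$ add up to at most $4/\varepsilon$. So (\ref{eq_endpoints}) and (\ref{eq_sum_h}) imply
$$\sum_{n=0}^{N-1}\E\gamma_n\le C\big(\varepsilon\mathcal D+\varepsilon^{-1}\Theta\big).$$
Now fix $\varepsilon$ with $C\varepsilon\le1$. Then the right-hand side of (\ref{eq_balance}) is at most $C\Theta$. Since $\sigma$ was arbitrary, $N\err[\Gamma_N(\rho)]\le C\Theta$. To finish, note that
$$\sum_{4^{l-1}<n\le4^l}\frac{\theta(1/\sqrt n)}{\sqrt n}\ge\frac34\,2^l\theta(2^{-l}).\qedhere$$
\end{proof}

\section{The error term: logarithmic lower bound}\label{sect_lower}

Until Subsection~\ref{subsect_unbounded} we assume that $\rho$ has a density and bounded support. We first describe an optimal splitting of $\rho$. We then show that, whenever Player~1 randomizes, this splitting leaves him enough hidden information to earn an extra $c\ln N$ in total.

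\subsection{The optimal splitting}

Call a matrix $M$ \emph{regular} if there are $\pi\in\menu$ and $L<\infty$ such that
\begin{equation}\label{eq_regular}
\psi_\pi(M+Z)\le L\|Z\|_2^2\qquad\mbox{for all } Z\in K.
\end{equation}
In this case $\pi=\nabla\phi(M)$, and $\pi$ is the only element of $\menu$ with $\psi_\pi(M)=0$. The regular matrices form a countable union of closed sets.

Alexandrov's theorem states that a convex function has a second-order expansion at almost every point (see \cite[Section~6.4]{EG}). Since $\phi$ is also Lipschitz, $A$ is regular almost surely. Let $X=X(A)\in\Delta(I)$ and $Y=Y(A)\in\Delta(J)$ be the marginals of $\nabla\phi(A)$.

\begin{proposition}\label{prop_splitting}
Almost surely, $\nabla\phi(A)=X\otimes Y$, the action $Y$ is a function of $X$, and $(X,Y)$ is a pair of optimal strategies in the matrix game $\E(A\mid X)$. In particular,
\begin{equation}\label{eq_splitting}
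\cav[u](\rho)=\E(XAY)=\E\,u\big(\E(A\mid X)\big).
\end{equation}
\end{proposition}

So Player~1 guarantees $\cav[u](\rho)$ by playing $X(A)$ at every stage, with no initial lottery. Deterministic optimal signals of this kind are known in Bayesian persuasion with smooth objectives \cite{DK, MS}.

\begin{proof}
Take a weak limit point of the distributions of $(\E(A\mid\zeta),A)$ along a maximizing sequence of $\zeta$. It gives a pair $(M,A)$ with $\E(A\mid M)=M$ and $\E u(M)=\E\phi(A)$. The inequalities $\E u(M)\le\E\phi(M)\le\E\phi(A)$ are thus equalities. Hence, for almost every value of $M$, the conditional distribution $\mu$ of $A$ has mean $M$, is carried by regular matrices, and satisfies
$$u(M)=\phi(M)=\int\phi\,d\mu.$$

Fix such a value. If $\pi\in\menu$ and $\psi_\pi(M)=0$, then $\int\psi_\pi\,d\mu=0$. So $\nabla\phi=\pi$ holds $\mu$-almost everywhere. In particular, there is only one such $\pi$.

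Let $x$ be optimal for Player~1 in $M$. Any $y$ with $x\otimes y\in\menu$ satisfies $xMy\ge u(M)=\phi(M)$, and so $x\otimes y=\pi$. Thus $y$ is the only mixed action with $x\otimes y\in\menu$. Next, Lemma~\ref{lm_reply} gives
$$u(M)\le\max\big(M\pi(M)^J\big)\le\langle\pi(M),M\rangle\le\phi(M)=u(M).$$
Hence $\pi(M)=\pi$, and $y$ is optimal for Player~2 in $M$.

We have shown that, almost surely, $\nabla\phi(A)=X\otimes Y$, the action $X$ determines $Y$, and $(X,Y)$ is a function of $M$ that is an optimal pair in $M$. The inequalities $(MY)_i\le XMY\le(XM)_j$ are linear in $M$. They therefore hold with $\E(M\mid X)=\E(A\mid X)$ in place of $M$.
\end{proof}

\subsection{The information that stays hidden}

Let $\mu_x$ be the conditional distribution of $A$ given $X=x$. Let $M_x$ be its mean, and let $V_x$ be the linear span of $\supp\mu_x-M_x$. For $S\subset I$ denote by $T_S$ the space of vectors in $\R^I$ that vanish outside $S$ and have zero sum.

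\begin{lemma}\label{lm_direction}
Let $\#S\ge2$. For almost every value $x$ of $X$ with support $S$ there are $\xi,a\in T_S$ such that $a\ne0$ and
\begin{equation}\label{eq_direction}
a\otimes\one-\one\otimes(\xi M_x)\in V_x.
\end{equation}
\end{lemma}
\begin{proof}
Put $U=\{a\otimes\one\mid a\in T_S\}$. We prove that, for almost every such $x$,
\begin{equation}\label{eq_two_claims}
\one\otimes(\xi M_x)\notin V_x\ \mbox{ for all }\xi\in T_S\setminus\{0\},\qquad\mbox{and}\qquad V_x+U=K.
\end{equation}
This is enough. For any nonzero $\xi\in T_S$, the second claim provides $a$ satisfying (\ref{eq_direction}), and the first shows that $a\ne0$.

\emph{Step 1: the first claim.} Write $M=M_x$. Let $y$ be the corresponding value of $Y$, and put $\pi=x\otimes y$. Let $F$ be the convex hull of the regular matrices in $\supp\mu_x$ with gradient $\pi$. These matrices have full $\mu_x$-measure. So the affine hull of $F$ is $M+V_x$, and $M$ lies in the relative interior of $F$ by the separation theorem. Convexity of $\psi_\pi$ shows that (\ref{eq_regular}) holds at every point of $F$. In particular, $\psi_\pi=0$ on $F$, and $M$ is regular.

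For small $\xi\in T_S$ we have $x+\xi\in\Delta(I)$. Choose $y'$ such that $\pi_\xi=(x+\xi)\otimes y'\in\menu$. Optimality of $(x,y)$ in $M$ gives $\xi My=0$ and $xMy'\ge xMy=\phi(M)$. Hence $\psi_{\pi_\xi}(M)\le-\xi My'$. For the matrix $M'=M-2\cdot\one\otimes(\xi M)$ we get
\begin{equation}\label{eq_key}
\psi_\pi(M')\ge\langle\pi_\xi-\pi,M'\rangle=-\psi_{\pi_\xi}(M)-2\xi My'\ge\psi_{\pi_\xi}(M).
\end{equation}
Suppose $\one\otimes(\xi M)\in V_x$. After scaling $\xi$ down we have $M'\in F$, so (\ref{eq_key}) gives $\psi_{\pi_\xi}(M)=0$. Regularity of $M$ then forces $\pi_\xi=\pi$, that is, $\xi=0$.

\emph{Step 2: quadratic growth along $U$.} By (\ref{eq_key}) and regularity of $M$, we have $\psi_{\pi_\xi}(M)=O(\|\xi\|_2^2)$. On $F$ the function $\psi_{\pi_\xi}=\langle\pi-\pi_\xi,\cdot\rangle$ is affine and non-negative. Since $F$ is bounded, there is $t>0$ such that $M-t(B-M)\in F$ for all $B\in F$. Therefore
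$$\psi_{\pi_\xi}(B)\le(1+1/t)\,\psi_{\pi_\xi}(M)\le L\|\xi\|_2^2\qquad(B\in F),$$
with $L>0$ depending on $x$. For small $a\in T_S$ take $\xi=a/(2L)$. Then
$$\psi_\pi(B+a\otimes\one)\ge\langle\pi_\xi-\pi,\,B+a\otimes\one\rangle\ge\langle\xi,a\rangle-L\|\xi\|_2^2=\frac{\|a\|_2^2}{4L}.$$
For a positive integer $k$, let $Q_k$ be the Borel set of regular matrices $B$ such that $X(B)$ has support $S$ and
$$\psi_{\nabla\phi(B)}(B+a\otimes\one)\ge\|a\|_2^2/k\qquad\mbox{for all } a\in T_S,\ \|a\|_2\le1/k.$$
We have shown that the sets $Q_k$ cover the event $\{\supp X=S\}$ up to a $\rho$-null set.

\emph{Step 3: the second claim.} Let $B$ and $B'=B+a\otimes\one$ belong to $Q_k$, with $a\in T_S$ and $\|a\|_2\le1/k$. Since $\langle\nabla\phi(B')-\nabla\phi(B),B\rangle\le0$, we have
$$\|a\|_2^2/k\le\langle\nabla\phi(B')-\nabla\phi(B),B'\rangle\le\langle X(B')-X(B),a\rangle.$$
So on each translate of $U$ the set $Q_k$ splits into countably many pieces on which $X$ is injective with a Lipschitz inverse. Both $U$ and $\Delta(S)$ have dimension $\#S-1$. Hence, within these pieces, preimages under $X$ of Lebesgue-null subsets of $\Delta(S)$ are null.

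Let $\Pi$ be the orthogonal projection onto $U^\perp$. Since $\rho$ has a density, Fubini's theorem shows that the distribution of $(\Pi A,X)$ on the event $\{\supp X=S\}$ has a density on $U^\perp\times\Delta(S)$. Thus, for almost every $x$, the image of $\mu_x$ under $\Pi$ has a density on $U^\perp$. It follows that $\Pi V_x=U^\perp$, which is the second claim in (\ref{eq_two_claims}).
\end{proof}

\subsection{The strategy of Player~1}

Player~1 will move the mean matrix along the direction (\ref{eq_direction}). His profit is linear in the size of a step, whereas his loss is quadratic in the total displacement. The same balance lies behind S.~Zamir's examples of order $\ln N/N$ in \cite{Zamir}.

\begin{lemma}\label{lm_walk}
Let $x$, $\xi$, and $a$ be as in Lemma~\ref{lm_direction}, with $x$ optimal in $M_x$. Then there is $c>0$ such that $\val[\Gamma_N(\mu_x)]\ge u(M_x)+c\ln N/N$ for all $N$.
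\end{lemma}
\begin{proof}
In this proof $A$ has distribution $\mu_x$. Write $M=M_x$ and $Z=a\otimes\one-\one\otimes(\xi M)$. The covariance operator of $A$ has range $V_x$, which contains $Z$. So there is an affine function $\chi$ with $\E\chi(A)=0$ and $\E\chi(A)A=Z$. Choose $t>0$ so small that $2t|\chi|\le1$ on $\supp\mu_x$, and $x+z\xi\pm ta\in\Delta(I)$ whenever $|z|\le2t$.

Let $0<\varepsilon\le t/2$, and let $\omega_1,\dots,\omega_N$ be independent fair signs. Define
$$z_0=0,\qquad z_n=z_{n-1}+\omega_n\delta_n,\qquad\delta_n=\begin{cases}\dfrac{\varepsilon}{N-n+1},&|z_{n-1}|\le t,\\[6pt] 0,&\mbox{otherwise.}\end{cases}$$
This martingale is bounded by $2t$, and
$$\E z_{n-1}^2\le\sum_{k\ge N-n+2}\frac{\varepsilon^2}{k^2}\le\frac{\varepsilon^2}{N-n+1}.$$
Chebyshev's inequality then gives $\E\delta_n\ge\varepsilon/(2(N-n+1))$.

Having seen $A$, Player~1 draws $\omega\in\{\pm1\}^N$ with probability $2^{-N}(1+z_N\chi(A))$. The unconditional distribution of $\omega$ is uniform, and
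$$\E(A\mid\omega_1,\dots,\omega_n)=M+z_nZ.$$
At stage $n$ he plays $x+z_{n-1}\xi+t\omega_na$.

Given $\omega_1,\dots,\omega_{n-1}$, the action $j_n$ is independent of $(A,i_n)$. The conditional expected payoffs against the columns form the vector
$$(x+z_{n-1}\xi)(M+z_{n-1}Z)+t\delta_n\,aZ.$$
We have $xZ=\langle x,a\rangle\one-\xi M$, $\ \xi Z=\langle\xi,a\rangle\one$, and $aZ=\|a\|_2^2\one$. So this vector equals
$$xM+\big(z_{n-1}\langle x,a\rangle+z_{n-1}^2\langle\xi,a\rangle+t\delta_n\|a\|_2^2\big)\one.$$
Whatever Player~2 does, the expected payoff at stage $n$ is therefore at least
$$u(M)+\frac{\varepsilon t\|a\|_2^2/2-\varepsilon^2|\langle\xi,a\rangle|}{N-n+1}.$$
The numerator is positive for small $\varepsilon$. Summing over $n$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop_lower}
Suppose $\rho$ has a density and bounded support.
\begin{enumerate}
\item If $X$ is not pure with positive probability, then $\err[\Gamma_N(\rho)]\ge c\ln N/N$ for some $c>0$ and all $N$.
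\item If $X$ is pure almost surely, then $w(\rho)=\cav[u](\rho)$. If, moreover, every nonzero matrix has a positive multiple in $\supp\rho$, then $\rho$ is trivial.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) By (\ref{eq_value}) the value is an infimum of linear functions of the prior, and a countable dense set of strategies $\tau$ suffices. So $x\mapsto\val[\Gamma_N(\mu_x)]$ is measurable, and $\val[\Gamma_N(\rho)]\ge\E\,\val[\Gamma_N(\mu_X)]$. Put
$$c(x)=\inf_{N\ge2}\frac{N}{\ln N}\big(\val[\Gamma_N(\mu_x)]-u(M_x)\big)\ge0.$$
By (\ref{eq_splitting}), $\err[\Gamma_N(\rho)]\ge\E c(X)\cdot\ln N/N$. Lemmas~\ref{lm_direction} and~\ref{lm_walk} give $\E c(X)>0$.

(2) Identify $X$ with a row. For any $(y^i)\in\Delta(J)^I$, optimality of $X$ in $\E(A\mid X)$ gives
$$\E\max_i(Ay^i)_i\ge\E(Ay^X)_X\ge\E u\big(\E(A\mid X)\big).$$
By (\ref{eq_splitting}) and (\ref{eq_chain}), $w(\rho)=\cav[u](\rho)$.

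Now let $I'$ be the set of rows that $X$ takes with positive probability, and let $y^i$ be the value of $Y$ when $X=i$. Then $\phi(M)=\max_{i\in I'}(My^i)_i$ for $\rho$-almost all $M$. By continuity this holds on $\supp\rho$. Under the extra assumption it holds on all of $K$ by homogeneity. So $\menu$ is the convex hull of the points $e_i\otimes y^i$, $i\in I'$, where $e_i$ are the unit vectors.

The menu contains a point $x\otimes y$ with uniform $x$. This forces $I'=I$ and $y^i=y$ for all $i$. Hence $\val[\Gamma_1(\rho)]\le\E\max(Ay)=\E\phi(A)=w(\rho)$.
\end{proof}

\subsection{Priors with unbounded support}\label{subsect_unbounded}

Homogeneity of payoffs reduces the general case to the bounded one.

\begin{lemma}\label{lm_radial}
Let a prior $\rho$ have a density $f$. There are a number $\kappa>0$ and a prior $\tilde\rho$ with a density, supported in $\{\|M\|\le1\}$, such that each quantity in \textup{(\ref{eq_chain})} for $\tilde\rho$ is $\kappa$ times the same quantity for $\rho$, for all $N$. If $f>0$ almost everywhere, then $\supp\tilde\rho$ contains a sphere centered at the origin. If $\rho$ is smooth, then $\theta_{\tilde\rho}(r)=O(r)$.
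\end{lemma}
\begin{proof}
Let $d=\#I\cdot\#J$, and let $\Sigma$ be the Euclidean unit sphere of $K$. The function $q(M)=\int_0^\infty t^df(tM)\,dt$ is homogeneous of degree $-d-1$, and $\int_\Sigma q=\E\|A\|_2<\infty$. Take a $C^\infty$ function $\chi$ that is positive on $(1/2,1)$ and zero elsewhere. Normalize it so that $\tilde f(M)=\chi(\|M\|_2)\,q(M)$ is a probability density, and let $\tilde\rho$ be the corresponding prior.

For every continuous positively homogeneous $\ell$, polar coordinates give
$$\int_K\ell f=\int_\Sigma\ell q,\qquad\int_K\ell\tilde f=\kappa\int_\Sigma\ell q,\qquad\kappa=\int_0^\infty\frac{\chi(t)}{t}\,dt.$$
By (\ref{eq_value}), Lemma~\ref{lm_menu}, and the definition of $w$, each quantity in (\ref{eq_chain}) is the minimum of $\E\ell(A)$ over a family of such functions that does not depend on the prior. This proves the first claim. If $f>0$ almost everywhere, the same is true of $q$, which gives the second.

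If $\rho$ is smooth, then (\ref{eq_smooth}) says that $\int_0^\infty t^{d+1}\|\nabla f(tM)\|\,dt$ is integrable over $\Sigma$. By Fubini's theorem $q$ has a locally integrable weak gradient away from the origin. Hence $\tilde f$ has an integrable weak gradient, and $\|\tilde f(\cdot+tE_j)-\tilde f\|_{L^1}=O(|t|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_ac}]
By Lemma~\ref{lm_radial} it is enough to consider $\tilde\rho$. Translations are continuous in $L^1$, so $\theta_{\tilde\rho}(r)\to0$ as $r\to0$. Theorem~\ref{th_upper} then gives the estimate $o(1/\sqrt N)$. Under either additional assumption, part (2) of Proposition~\ref{prop_lower} shows that $X$ cannot be pure almost surely. Hence part (1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
The trivial case follows from (\ref{eq_chain}). Otherwise the lower estimate is contained in Theorem~\ref{th_ac}. The upper one follows from Theorem~\ref{th_upper} applied to $\tilde\rho$, since $\theta_{\tilde\rho}(r)=O(r)$.
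\end{proof}

\section{Intermediate behavior of error term}\label{sect_holder}

For Theorem~\ref{th_holder} we build a prior under which, with probability of order $N^{-\beta/2}$, the players face nearly a $1/\sqrt N$-game of the type found by S.~Zamir \cite{Zamir}.

\begin{proof}[Proof of Theorem~\ref{th_holder}]
After rescaling the payoffs, the upper estimate follows from Theorem~\ref{th_upper}.

For the example, let $I=J=\{-1,1\}$. Let $b$ have density $\frac\beta2|b|^{\beta-1}$ on $[-1,1]$, and let $k$ be the sign of $b$. Let $v$ be independent of $b$ and uniform on $[-1,1]$. Put
$$A_{ij}=i(k-j)+bj+v.$$
Adding $t$ to a column shifts $b$ by $\pm t/2$ and $v$ by $t/2$, leaving $k$ unchanged. Given $k$, the density of $b$ is monotone on its support. It follows that $\theta_\rho(r)=O(r^\beta)$.

Any conditional mean of $A$ has the same form, with parameters $\bar k,\bar b,\bar v\in[-1,1]$. In this matrix the mixed action of Player~2 with mean $\bar k$ holds the payoff to $\bar b\bar k+\bar v\le|\bar b|+\bar v$. By Jensen's inequality, $\cav[u](\rho)\le\E|b|$.

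Put $r=1/(16\sqrt N)$. The term $v$ has mean zero and can be ignored. If $|b|>r$, Player~1 always uses the mixed action with mean $b$. It brings $bk=|b|$ against either column.

The event $\{|b|\le r\}$ has probability $r^\beta$, and $k$ is a fair sign on it. For $\omega\in\{\pm1\}^N$ let $z_n$ be the walk that starts at $0$, makes steps $4r\omega_n$, and stops once $|z_n|>1/2$. Then $|z_n|\le1$. For uniform $\omega$ we have $\E z_n^2\le1/16$, so $\P(|z_n|>1/2)\le1/4$.

On this event Player~1 draws $\omega$ with probability $2^{-N}(1+kz_N)$ and plays $i_n=\omega_n$. Conditionally on the event, $\omega$ is uniform and $\E(k\mid\omega_1,\dots,\omega_n)=z_n$. Hence $\E\,\omega_n(k-j_n)=\E\,\omega_nz_n\ge3r$. The conditional stage payoff is thus at least $2r$, while $|b|\le r$. Therefore
$$\err[\Gamma_N(\rho)]\ge r^{1+\beta}=(256N)^{-\frac{1+\beta}{2}}.\qedhere$$
\end{proof}

\section{Concluding remarks}

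Theorem~\ref{th_main} gives the order of the error term but not its leading constant. We do not know whether $N\err[\Gamma_N(\rho)]/\ln N$ converges for every smooth prior. The strategy of Lemma~\ref{lm_walk} collects most of its profit near the end of the game. We expect a second contribution of the same order from the beginning, where Player~1 can disclose $X(A)$ gradually.

It is also natural to ask whether smooth priors speed up the convergence when both players have private information. Our proof relies on a single convex function $\phi$ that is fixed before the play starts, and we do not know what could replace it in that setting.

\end{document}
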